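# SHARP STABILITY BOUNDS FOR THE θ-SCHEME IN A SEMILINEAR PARABOLIC CONTROL PROBLEM WITH TIME-DEPENDENT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Galerkin θ-scheme of Chryssoverghi and Al-Hawasy is studied when the elliptic operator depends on time, with a concave modulus of continuity $\omega$. The meshes are quasi-uniform of size $h$, the time step is $\tau=T/N$, $1/2\le\theta\le1$, the nonlinearity is Lipschitz, and the initial state is in $H_0^1$. First, the discrete $L^2(H^1_0)$ norm of the nodal states is bounded by a multiple of $1+\omega(\tau)\min\{N,\tau/h^2,1/(2\theta-1)\}$, and a corresponding bound is found for the discrete time derivative. Second, both bounds are proved sharp: whenever one of them is unbounded on a sequence of discretizations, a single scalar coefficient attains its order along a subsequence. Third, necessary and sufficient conditions for stability are derived. For $\theta=1/2$ and $0<\nu<1$, the nodal estimate holds for all coefficients that are $\nu$-Hölder in time exactly when $\tau^{1+\nu}=O(h^2)$. Discrete maximal regularity holds for all of them exactly when $\nu>1/2$ and $\tau^\nu=O(h)$. Finally, the growth is exhibited by the optimal states of a convex problem with equality and inequality constraints.

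**Introduction:** Chryssoverghi and Al-Hawasy [1] discretize a constrained semilinear parabolic control problem by finite elements and the θ-scheme. Their continuous problem has time-dependent coefficients, but they drop this dependence to simplify the discretization. Their Lemma 2.2 bounds the increments of the discrete states for every $\theta\ge1/2$. It also bounds the nodal states in $L^2(H_0^1)$, assuming $\tau=O(h^2)$ when $\theta=1/2$. We determine how far these estimates can be improved when the time dependence is kept.

For time-dependent forms, the θ-averaged states are unconditionally stable [2]. Conditions of the type $\tau=O(h^2)$ appear in the inf-sup theory [3], where the forcing is only in $L^2(H^{-1})$. The weak damping of rough data by the Crank–Nicolson scheme is also classical [4]. For $L^2$ forcing and time-independent operators, that scheme preserves maximal regularity without a step restriction [5]. For time-dependent operators, Leykekhman and Vexler [6] obtain maximal regularity of a backward Euler type scheme, with variable steps and up to a logarithm, when $\omega(r)r^{-3/2}$ is nonincreasing and integrable. The continuous equation has maximal $L^2$ regularity for Hölder exponents above $1/2$ [7], and under a square-integral condition on the coefficients [8]. Niebel [9] showed that it can fail at the exponent $1/2$ for a scalar coefficient.

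In this paper we first describe the continuous problem and prove upper bounds for its discretization. We then construct coefficients that attain them, even with zero initial state and constant control. Finally we obtain the exact stability conditions. The main finding is an obstruction that the continuous equation does not have. If $h=O(\tau)$, the Crank–Nicolson scheme loses both the nodal estimate and maximal regularity on the class of every non-Lipschitz modulus. Its threshold is therefore the exponent $1$, while that of the equation is $1/2$. Our coefficient depends on the prescribed sequence of meshes, and the lower bounds hold along a subsequence.

We use generating functions as in [5], a half-derivative energy estimate and commutators in the spirit of [8], and Oskolkov's choice of scales for a modulus [10]. Sums of small oscillations of a constant coefficient are used for the continuous equation in [9].

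## 1. Description of the Continuous Classical Optimal Control Problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron, $Q=\Omega\times(0,T)$ and $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the product and norm of $L^2(\Omega)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. On $V$ we use $(v,w)_1=(\nabla v,\nabla w)$ and its norm $\|\cdot\|_1$. The state equation is

$$\langle y_t,v\rangle+a(t,y,v)=(f(\cdot,t,y,u),v)\quad\forall v\in V,\qquad y(0)=y^0\in V.\tag{1}$$

With $G_l(u)=\int_Qg_l(x,t,y,u)\,dx\,dt$, the problem is to minimize $G_0$ over controls with values in $U\subset\mathbb R$, subject to $G_1=0$ and $G_2\le0$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes at $0$ and is constant on $[T,\infty)$. Then $\omega(r)/r$ is nonincreasing. We suppose that $a(0,\cdot,\cdot)$ is symmetric and that, with $\alpha_2>0$,

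$$\begin{gathered}|a(t,v,w)|\le\alpha_1\|v\|_1\|w\|_1,\qquad a(t,v,v)\ge\alpha_2\|v\|_1^2,\\ |a(t,v,w)-a(t',v,w)|\le\omega(|t-t'|)\|v\|_1\|w\|_1.\end{gathered}\tag{2}$$

Outside $[0,T]$ the form is extended by its endpoint values. The function $f$ is measurable in $x$, continuous in $t$, and satisfies, with $\eta\in L^2(\Omega)$,

$$|f(x,t,0,0)|\le\eta(x),\qquad |f(x,t,y,u)-f(x,t,y',u')|\le L(|y-y'|+|u-u'|).\tag{3}$$

## 2. Discretization, Description and Stability of the Discrete Problem

Let $V_n\subset V$ be the continuous piecewise affine functions on a shape-regular, quasi-uniform triangulation of size $h$. For $g\in V_n$ put $\|g\|_{-1}=\sup_{0\ne v\in V_n}|(g,v)|/\|v\|_1$. The inverse inequality and $\|v\|_0^2\le\|v\|_{-1}\|v\|_1$ give

$$\|v\|_1\le Ch^{-1}\|v\|_0,\qquad\|v\|_0\le Ch^{-1}\|v\|_{-1}\qquad(v\in V_n).\tag{4}$$

Let $\tau=T/N$ with $\tau L\le1/4$, and let $\theta\in[1/2,1]$. Write

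$$t_j=j\tau,\quad t_{\theta j}=(j+\theta)\tau,\quad y_{\theta j}=\theta y_{j+1}+(1-\theta)y_j,\quad\partial y_j=(y_{j+1}-y_j)/\tau.$$

Discrete controls are constant on each block formed by a simplex and a time interval. Define $A_j:V_n\to V_n$ by $(A_jv,w)=a(t_{\theta j},v,w)$. Let $P_n$ and $R_n$ be the orthogonal projections onto $V_n$ in $L^2(\Omega)$ and in $V$. The discrete state equation is

$$\partial y_j+A_jy_{\theta j}=P_nf(\cdot,t_{\theta j},y_{\theta j},u_j),\quad 0\le j<N,\qquad y_0=R_ny^0.\tag{5}$$

It has a unique solution, since $y_{\theta j}$ is the fixed point of the $L^2$ contraction
$$Y\mapsto(I+\theta\tau A_j)^{-1}\big(y_j+\theta\tau P_nf(\cdot,t_{\theta j},Y,u_j)\big).$$
The discrete problem replaces $G_l$ by $G_l^n(u)=\tau\sum_{j<N}\int_\Omega g_l(x,t_{\theta j},y_{\theta j},u_j)\,dx$. Its constraints are $|G_1^n|\le\varepsilon_1^n$ and $G_2^n\le\varepsilon_2^n$, with nonnegative tolerances.

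For $l=-1,0,1$ put $|X|_l^2=\tau\sum_{j=0}^{N-1}\|X_j\|_l^2$. We study

$$E_1(y)=\Big(\tau\sum_{j=0}^N\|y_j\|_1^2\Big)^{1/2},\qquad E_2(y)=|\partial y|_0.$$

The two quantities from [1, Lemma 2.2] mentioned above are $E_1^2$ and $\tau E_2^2=\sum_j\|y_{j+1}-y_j\|_0^2$. A uniform bound for $E_2$ itself is *discrete maximal regularity*. With $1/0=\infty$, set

$$\Lambda=\min\Big\{N,\frac\tau{h^2},\frac1{2\theta-1}\Big\},\qquad\delta_*=\max\{\tau,h^2\},\qquad J(\delta)=\int_\delta^\infty\frac{\omega(r)^2}{r^2}\,dr,$$

$$K_1=1+\omega(\tau)\Lambda,\qquad K_2=\Big(1+J(\delta_*)+\frac{\omega(\tau)^2\Lambda}\tau\Big)^{1/2}.\tag{6}$$

We also put $\kappa=2\theta-1+1/N$, so that $\min\{1/\kappa,\tau/h^2\}\le\Lambda\le2/\kappa$.

In this section $C$ depends only on $\Omega,T,\alpha_1,\alpha_2,L$ and the constants in (4). The linear results are proved in the complexified spaces. They allow sesquilinear forms, with $a(0,\cdot,\cdot)$ Hermitian and with the real part taken in the coercivity condition. Section 3 needs this generality.

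**Lemma 2.1:** If $\partial e_j+A_je_{\theta j}=G_j+G_j'$ and $\|G_j'\|_0\le L\|e_{\theta j}\|_0$, then

$$\max_j\|e_j\|_0+|e_\theta|_1\le C(\|e_0\|_0+|G|_{-1}).$$

**Proof:** This is the usual energy estimate. Since $\theta\ge1/2$, testing with $2\tau e_{\theta j}$ gives

$$\|e_{j+1}\|_0^2-\|e_j\|_0^2+\alpha_2\tau\|e_{\theta j}\|_1^2\le\frac\tau{\alpha_2}\|G_j\|_{-1}^2+2L\tau(\|e_{j+1}\|_0^2+\|e_j\|_0^2).$$

Sum over $j$ and apply the discrete Gronwall inequality. ∎

For the next two lemmas, $(A_j)_{j\ge0}$ is any sequence of operators with the boundedness and coercivity in (2) and with $\|(A_j-A_m)v\|_{-1}\le\omega(|j-m|\tau)\|v\|_1$. Let $\rho=e^{-1/N}$. We identify a sequence in $V_n$ with $X(\zeta)=\sum_{j\ge0}X_j\zeta^j$, and work with the sequences for which

$$[X]_l^2=\tau\sum_{j\ge0}\rho^{2j}\|X_j\|_l^2=\frac\tau{2\pi}\int_0^{2\pi}\|X(\rho e^{i\varphi})\|_l^2\,d\varphi$$

is finite. Define

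$$p=\theta+(1-\theta)\zeta,\quad\sigma=\frac{1-\zeta}\tau,\quad s=\frac\sigma p,\quad(\mathcal AX)_j=A_jX_j,\quad\mathcal L=s+\mathcal A.$$

For $|\zeta|<1$ the functions $p,\sigma,s$ have positive real parts, because

$$\tau|p|^2\operatorname{Re}s=\tfrac12(1-|\zeta|^2)+(\theta-\tfrac12)|1-\zeta|^2.$$

Their principal square roots are therefore analytic. On $|\zeta|=\rho$ we have

$$\kappa/4\le\theta-(1-\theta)\rho\le|p|\le1,\qquad|\sigma|\le|s|\le\frac8{\tau\kappa},\qquad\frac1p=1+(1-\theta)\tau s.\tag{7}$$

**Lemma 2.2:** The operator $\mathcal L$ is invertible, and the following hold.

(i) If $\mathcal LX=G+G'$, then $[X]_1+[s^{1/2}X]_0\le C([G]_{-1}+[s^{-1/2}G']_0)$.

(ii) If $q=\sum c_m\zeta^m$ is analytic in the unit disc, then
$$[\mathcal L(qX)-q\mathcal LX]_{-1}\le[X]_1\sum_m|c_m|\rho^m\omega(m\tau).$$

(iii) If $\mathcal LR=G$, then $[R/p]_1\le C(1+\Lambda)[G]_{-1}$ and $[sR]_0\le C(\Lambda/\tau)^{1/2}[G]_{-1}$.

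**Proof:** The operator is bounded and coercive, so it is invertible by the Lax–Milgram theorem.

(i) Multiply the equation by $X(\zeta)$ at each point of the circle, and put
$$H=[G]_{-1}[X]_1+[s^{-1/2}G']_0[s^{1/2}X]_0.$$
Integrating the real parts gives $\alpha_2[X]_1^2\le H$. Isolating $s\|X(\zeta)\|_0^2$ and integrating its absolute value gives $[s^{1/2}X]_0^2\le H+\alpha_1[X]_1^2$. These two inequalities imply (i).

(ii) The $j$-th entry of the difference is $\sum_{m\le j}c_m(A_j-A_{j-m})X_{j-m}$. Apply the triangle inequality in $m$.

(iii) By (i) and (7),
$$[R/p]_1\le C\kappa^{-1}[G]_{-1},\qquad [sR]_0\le C(\tau\kappa)^{-1/2}[G]_{-1}.$$
The equation also gives $[sR]_{-1}\le C[G]_{-1}$. Hence (4) and the last identity in (7) give
$$[R/p]_1\le C(1+\tau/h^2)[G]_{-1},\qquad[sR]_0\le Ch^{-1}[G]_{-1}.$$
Take the smaller bound in each case. ∎

**Lemma 2.3:** If $\mathcal LY=F$, then $[Y]_1\le C[F]_0$ and $[\sigma Y]_0^2\le C(1+J(\delta_*))[F]_0^2$.

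**Proof:** The first bound follows from Lemma 2.2(i) and Poincaré's inequality.

For $\mu>0$ let $q_\mu=\sigma/(\sigma+\mu)$. The Taylor coefficients of $1-q_\mu$ are $\mu\tau(1+\mu\tau)^{-m-1}$. They form a probability distribution with mean $1/(\mu\tau)$. By Lemma 2.2(ii) and Jensen's inequality,

$$\mathcal L(q_\mu Y)=q_\mu F+G_\mu,\qquad[G_\mu]_{-1}\le C\omega(1/\mu)[F]_0.\tag{8}$$

Since $|s|\ge|\sigma|$, Lemma 2.2(i) gives

$$[q_\mu Y]_1^2+[\sigma^{1/2}q_\mu Y]_0^2\le C\big(\omega(1/\mu)^2[F]_0^2+[\sigma^{-1/2}q_\mu F]_0^2\big).\tag{9}$$

Put $\mu_*=1/\delta_*$. From $\operatorname{Re}\sigma>0$ we get

$$\frac{|\sigma|\mu_*}{|\sigma|+\mu_*}\le\int_0^{\mu_*}|q_\mu|^2d\mu\le\frac\pi2|\sigma|.$$

Also $\int_0^{\mu_*}\omega(1/\mu)^2d\mu=J(\delta_*)$. Integrating (9) over $(0,\mu_*)$ therefore bounds the part of $[\sigma Y]_0^2$ on which $|\sigma|\le2\mu_*$. If $\delta_*=\tau$, this part is the whole circle.

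Suppose $\delta_*=h^2$, and put $Z=q_{\mu_*}Y$. Since $|\sigma^{-1/2}q_{\mu_*}|\le h$, (9) gives $[Z]_1\le C(\omega(h^2)+h)[F]_0$. Then (8) and (4) give

$$[\sigma Z]_0\le[sZ]_0\le C\big(1+\omega(h^2)/h\big)[F]_0.$$

On the remaining part of the circle $|q_{\mu_*}|\ge2/3$. Since $\omega(h^2)^2/h^2\le J(h^2)$, the proof is complete. ∎

**Theorem 2.1 (Linear stability):** If $\partial y_j+A_jy_{\theta j}=F_j$ for $0\le j<N$, then

$$E_i(y)\le CK_i(\|y_0\|_1+|F|_0),\qquad i=1,2.$$

**Proof:** *First, let $y_0=0$.* Extend $F$ by zero and continue the scheme for all $j\ge0$. Then $Y=y_\theta$ satisfies $\mathcal LY=F$, and $y=\zeta Y/p$, $\partial y=sY$. Define $X$ and $R$ by

$$\mathcal LX=p^{-1/2}(1-p)F,\qquad Y=pY+p^{1/2}X+R.\tag{10}$$

Since $|s^{-1/2}p^{-1/2}(1-p)|\le\tau^{1/2}$, Lemma 2.2(i) gives

$$[X]_1+[s^{1/2}X]_0\le C\tau^{1/2}[F]_0.\tag{11}$$

As $p\mathcal LY+p^{1/2}\mathcal LX=F$, the sequence $\mathcal LR$ is a sum of two commutators. The Taylor coefficients of $p^{1/2}$ are $O(m^{-3/2})$ uniformly in $\theta$, and $\omega(m\tau)\le m\omega(\tau)$. Lemma 2.2(ii) yields

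$$[\mathcal LR]_{-1}\le\omega(\tau)[Y]_1+C\omega(\tau)[X]_1\sum_{m\ge1}m^{-1/2}e^{-m/N}\le C\omega(\tau)[F]_0,\tag{12}$$

because the sum is $O(N^{1/2})$ and $N\tau=T$. Now (10) gives

$$Y/p=Y+p^{-1/2}X+R/p,\qquad sY=\sigma Y+\sigma^{1/2}s^{1/2}X+sR.$$

The first terms are bounded by Lemma 2.3. The second terms are bounded by $C[F]_0$, using (11), $|p|^{-1}\le4N$ and $|\sigma|\le2/\tau$. The third terms are bounded by (12) and Lemma 2.2(iii). For $[R/p]_1$ we also note that $[\mathcal LR]_{-1}\le C[F]_0$, as is seen by replacing $\omega(m\tau)$ by $2\alpha_1$ in the commutators. Thus

$$[y]_1\le CK_1[F]_0,\qquad[\partial y]_0\le CK_2[F]_0.$$

This holds for every finitely supported $F$. Since $\rho^{2N}=e^{-2}$, it proves the assertion for zero initial value on $2N$ steps as well.

*Second, let $y_0$ be arbitrary.* Let $A^0$ be the positive Hermitian operator of $a(0,\cdot,\cdot)$ on $V_n$. Write $y_0=y'+y''$, where $y'$ is the component along the eigenvalues $\lambda\le1/(\tau\kappa)$.

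The sequence $v_j=(-(1-\theta)/\theta)^jy''$ has $v_{\theta j}=0$. It satisfies $E_1(v)\le C\|y_0\|_1$ and

$$|\partial v|_0^2\le\frac4\tau\min\Big\{N,\frac1{2\theta-1}\Big\}\|y''\|_0^2\le\frac8{\tau\kappa}\|y''\|_0^2\le C\|y_0\|_1^2.$$

After subtracting $v$ from $y$ and $\partial v$ from $F$, we may assume $y_0=y'$.

We now reach $y'$ from zero during the steps $j=-N,\dots,-1$, on which $A_j=A^0$. Let $e$ be a unit eigenvector with eigenvalue $\lambda\le1/(\tau\kappa)$, and put

$$r=\frac{1-(1-\theta)\lambda\tau}{1+\theta\lambda\tau},\qquad S=\sum_{m=0}^{N-1}r^{2m},\qquad F_{-1-m}=\frac{(1+\theta\lambda\tau)r^m}{\tau S}\,e\quad(0\le m<N).$$

This forcing takes $y_{-N}=0$ to $y_0=e$. Since $|r|\le1$, we have $1=S(1-r^2)+r^{2N}\le S(1-r^2+1/N)$. Therefore

$$\tau\sum_{j<0}\|F_j\|_0^2=\frac{(1+\theta\lambda\tau)^2}{\tau S}\le2\lambda+2\kappa\tau\lambda^2+\frac2T\le4\lambda+\frac2T.$$

By orthogonality, $y'$ is reached with a forcing of norm at most $C\|y_0\|_1$. The first part, applied to the $2N$ steps starting at $-N$, finishes the proof. ∎

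**Theorem 2.2 (Stability):** The solutions of (5) for discrete controls $u,u'$ satisfy, for $i=1,2$,

$$E_i(y_u)\le CK_i(\|y^0\|_1+\|\eta\|_0+\|u\|_Q),\qquad E_i(y_u-y_{u'})\le CK_i\|u-u'\|_Q.$$

**Proof:** By Lemma 2.1 and (3), the right side of (5) has $|\cdot|_0$ norm at most $C(\|y^0\|_1+\|\eta\|_0+\|u\|_Q)$. In the same way, the difference of the two right sides has norm at most $C\|u-u'\|_Q$. Apply Theorem 2.1. ∎

## 3. Existence of a Coefficient Attaining the Bounds

We now fix a sequence of discretizations $(h_n,\tau_n,\theta_n)$ with $h_n,\tau_n\to0$, and often drop the index $n$. We fix $f$, $y^0$ and discrete controls $u^n\to u$ in $L^2(Q)$. Let $\bar y$ and $\bar y^n$ solve (1) and (5) for the form $a=(\cdot,\cdot)_1$. We suppose that $\bar y\ne0$. One example is $f(x,t,y,u)=u$, $u^n\equiv1$, $y^0=0$. Constants may now depend on these data, but not on $n$.

**Lemma 3.1:** The step functions with values $\bar y^n_{\theta j}$ on $(t_j,t_{j+1})$ converge to $\bar y$ in $L^2(0,T;V)$.

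**Proof:** Choose $\phi\in C^\infty([0,T];V)$ within $\varepsilon$ of $\bar y$ in $L^2(V)\cap H^1(V^*)$. The sequence $e_j=\bar y_j^n-R_n\phi(t_j)$ satisfies the hypothesis of Lemma 2.1, where $G$ is the residual of $R_n\phi(t_j)$ in (5). By (3) and dominated convergence, this residual is the restriction to $V_n$ of functionals converging in $L^2(V^*)$ to $f(\cdot,\cdot,\phi,u)-\phi_t+\Delta\phi$. The limit has norm at most $C\varepsilon$, and $\limsup\|e_0\|_0\le C\varepsilon$. Hence $\limsup|e_\theta|_1\le C\varepsilon$, and $\varepsilon$ is arbitrary. ∎

For $b\in C(\bar Q)$, let $w=w^n[b]$ be defined by $w_0=0$ and

$$(\partial w_j,v)+(w_{\theta j},v)_1=-\big(b(\cdot,t_{\theta j})\nabla\bar y^n_{\theta j},\nabla v\big)\qquad\forall v\in V_n.\tag{13}$$

With a constant $c_0\in(0,1]$, consider the oscillations

$$b_\delta=\sin\frac t\delta\,\cos\frac{c_0x_1}{\sqrt\delta},\qquad b^n=\sin^2\frac{\pi(t-\theta\tau)_+}{2\tau}\,\cos\Big(c_0x_1\sqrt{\Lambda/\tau}\Big).$$

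The time factor of $b^n$ takes the values $0,1,0,1,\dots$ at the points $t_{\theta j}$. It excites the alternating mode, which the scheme damps only weakly when $\theta$ is near $1/2$.

**Lemma 3.2:** There are $c_0,c>0$, $\mu_0\ge1$ and $n_0$ such that, for $n\ge n_0$:

(a) if $\delta_*\le\delta\le1/\mu_0$, then $E_2(w^n[b_\delta])^2\ge c/\delta$;

(b) if $\Lambda/\tau\ge\mu_0$, then $E_2(w^n[b^n])^2\ge c\Lambda/\tau$ and $E_1(w^n[b^n])^2\ge c\Lambda^2$.

**Proof:** Put $\mu=1/\delta$ in case (a) and $\mu=\Lambda/\tau$ in case (b). Put $k=c_0\sqrt\mu$, so that $hk\le c_0$. In both cases $b(x,t_{\theta j})=\beta_j\cos kx_1$ with $|\beta_j|\le1$. We take $\mu_0\ge c_0^{-2}$, so that $k\ge1$.

Since $0\ne\bar y\in L^2(V)$, we have $\partial_{x_1}\bar y\ne0$. Choose real $\chi\in C_c^\infty(\Omega)$ and $\xi\in C_c^\infty(0,T)$ with $\int_Q\xi\chi\,\partial_{x_1}\bar y=2$. Let $\psi\in V_n$ be the nodal interpolant of $\chi\sin kx_1$. Its gradient error is $O(hk^2)$. Therefore, with $e_1$ the first coordinate vector and $C$ independent of $c_0$,

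$$\begin{gathered}\|\psi\|_0\le C,\qquad\|\nabla\psi-k\chi\cos(kx_1)e_1\|_0\le C(1+c_0k),\\|(v,\psi)_1|\le Ck^2\|v\|_0\quad(v\in V_n).\end{gathered}\tag{14}$$

For the last bound, integrate by parts against $\chi\sin kx_1$ and use (4) for the interpolation error.

Define, in cases (a) and (b) respectively,

$$\Gamma_j=-\xi(t_j)\frac{\cos((t_{\theta j}-\tau/2)/\delta)}{\sin(\tau/(2\delta))},\qquad\qquad\Gamma_j=(-1)^j\xi(t_j).$$

Put $\gamma_j=\Gamma_{j+1}-\Gamma_j$ and $\Gamma_j'=\theta\Gamma_j+(1-\theta)\Gamma_{j+1}$.

In case (a), $|\Gamma_j'|\le C\delta/\tau$ and $\gamma_j=2\xi(t_j)\beta_j+O(\delta)$. Hence
$$\gamma_j\beta_j=\xi(t_j)\big(1-\cos(2t_{\theta j}/\delta)\big)+O(\delta).$$
The partial sums of $\tau\cos(2t_{\theta j}/\delta)$ are bounded by $\tau/\sin(\tau/\delta)\le C\delta$.

In case (b), $|\Gamma_j'|\le C\kappa$. The product $\gamma_j\beta_j$ is $0$ for even $j$ and $\xi(t_j)+\xi(t_{j+1})$ for odd $j$.

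In both cases, then,

$$|\gamma_j|+\tau k^2|\Gamma_j'|\le C,\tag{15}$$

and the step function $\gamma_j\beta_j$ tends weakly to $\xi$ in $L^2(0,T)$ as $n,\mu\to\infty$.

We have $\Gamma_0=\Gamma_N=0$ and
$$\Gamma_{j+1}w_{j+1}-\Gamma_jw_j=\gamma_jw_{\theta j}+\tau\Gamma_j'\partial w_j.$$
Testing (13) with $\tau\gamma_j\psi$ and summing therefore gives

$$S:=\tau\sum_j\gamma_j\beta_j\big(\cos(kx_1)\nabla\bar y^n_{\theta j},\nabla\psi\big)=-\tau\sum_j\gamma_j(\partial w_j,\psi)+\tau^2\sum_j\Gamma_j'(\partial w_j,\psi)_1.$$

By (14) and (15), $|S|\le CE_2(w)$. On the other hand, (14) gives

$$\frac Sk=\tau\sum_j\gamma_j\beta_j\int_\Omega\chi\cos^2(kx_1)\,\partial_{x_1}\bar y^n_{\theta j}\,dx+O(1/k)+O(c_0).$$

Fix $c_0$ so that the last term is at most $1/4$ in absolute value. By Lemma 3.1 and the Riemann–Lebesgue lemma, the inner integral converges strongly in $L^2(0,T)$ to $\frac12\int_\Omega\chi\,\partial_{x_1}\bar y\,dx$ as $n,\mu\to\infty$. So the first term tends to $1$. Thus $S\ge k/2$ for all large $n$ and $\mu$, which gives $E_2(w)^2\ge c\mu$.

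Finally, Lemma 2.1 and (13) give $|\partial w|_{-1}\le C$. Hence
$$E_2(w)^2\le|\partial w|_{-1}|\partial w|_1\le C\tau^{-1}E_1(w),$$
which proves the second assertion in (b). ∎

**Theorem 3.1 (Sharpness):** Under the assumptions of this section, let $\omega$ be a modulus, let $i\in\{1,2\}$, and suppose that the numbers $K_i^n$ in (6) are unbounded. Then there is a real function $\mathfrak a\in C(\bar Q)$, independent of $n$, with

$$|\mathfrak a-1|\le\tfrac14,\qquad|\mathfrak a(x,t)-\mathfrak a(x',t')|\le\omega(|t-t'|)+C\omega(|x-x'|),$$

which has the following property. For the form $a(t,v,w)=(\mathfrak a(\cdot,t)\nabla v,\nabla w)$, the solutions $y^n$ of (5) satisfy, for some $c>0$ and along a subsequence,

$$E_i(y^n)\ge cK_i^n\longrightarrow\infty.$$

**Proof:** *First, we choose the scales.* If $\omega(r)=O(r)$, both $K_i^n$ are bounded. Hence $\omega(r)/r\to\infty$ as $r\to0$. Call a decreasing sequence $(r_m)$ *sparse* if

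$$\omega(r_{m+1})\le\tfrac12\omega(r_m),\qquad\frac{\omega(r_{m+1})}{r_{m+1}}\ge2\,\frac{\omega(r_m)}{r_m}.\tag{16}$$

Summing separately over $r_m\le r$ and $r_m>r$ gives, for a sparse sequence,

$$\sum_m\omega(r_m)\min\{1,r/r_m\}\le4\omega(r).\tag{17}$$

Let $\delta_0\le1/\mu_0$ satisfy $\omega(\delta_0)\le1$. It will be fixed at the end, and $c,C,c_1,C_1$ below do not depend on it. Following [10], let $\delta_{m+1}$ be the largest number below $\delta_m$ that satisfies (16).

One of the two inequalities in (16) is then an equality. For $\delta\in[\delta_{m+1},\delta_m]$, the integral $\int_\delta^{\delta_m}\omega(r)^2r^{-2}dr$ is at most $4\omega(\delta)^2/\delta$ if the first is an equality. It is at most $4\omega(\delta_m)^2/\delta_m$ if the second is. Consequently, for $\delta_*\le\delta_0$,

$$J(\delta_*)\le J(\delta_0)+8\sum_{\delta_m\ge\delta_*}\frac{\omega(\delta_m)^2}{\delta_m}+4\frac{\omega(\delta_*)^2}{\delta_*}.\tag{18}$$

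Choose an infinite set $\mathcal N$ of indices $n\ge n_0$ along which $K_i^n\to\infty$ and along which both $(\tau_n)$ and $(\delta_*^n)$ are sparse and at most $\delta_0$. With independent, uniformly distributed signs, put

$$B=\frac1{24}\Big(\sum_{m\ge0}\pm\,\omega(\delta_m)b_{\delta_m}+\sum_{n\in\mathcal N}\pm\,\omega(\delta_*^n)b_{\delta_*^n}+\sum_{n\in\mathcal N}\pm\,\omega(\tau_n)b^n\Big).$$

The series converge uniformly, $B(\cdot,0)=0$, and $|B|\le\omega(\delta_0)/4$.

Over a time distance $r$, the function $b_\delta$ changes by at most $2\min\{1,r/\delta\}$, and $b^n$ by at most $2\min\{1,r/\tau_n\}$. By (17), $B$ has modulus $\omega$ in time. The spatial frequencies are at most $1/\delta$ and $\sqrt T/\tau_n$ respectively, so $B$ has modulus $C\omega$ in space.

*Second, we perturb the coefficient in a complex direction.* Let $F^n$ be the right side of (5) evaluated at $\bar y^n$. For complex $|z|\le1$, let $y^n(z)$ solve the linear scheme with coefficient $1+zB$, forcing $F^n$ and initial value $R_ny^0$. This solution is holomorphic near the closed unit disc. Its value at $0$ is $\bar y^n$, and its derivative there is $w^n[B]$.

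The complex form of Theorem 2.1 gives $E_i(y^n(z))\le C_1K_i^n$ for all signs and all $|z|\le1$. Cauchy's estimates then give

$$\begin{gathered}E_i(w^n[B])\le C_1K_i^n,\\E_i\big(y^n(z)-\bar y^n-zw^n[B]\big)\le2C_1|z|^2K_i^n\qquad(|z|\le\tfrac12).\end{gathered}\tag{19}$$

*Third, we choose the signs.* The map $b\mapsto E_i(w^n[b])^2$ is a continuous quadratic form on $C(\bar Q)$. Its expectation at $B$ is therefore the sum of its values at the individual terms of $B$.

For $i=1$, keep only the term containing $b^n$. Lemma 3.2(b) applies for large $n\in\mathcal N$, since $\Lambda\to\infty$. For $i=2$, keep also the terms containing $b_{\delta_*^n}$ and $b_{\delta_m}$ with $\delta_m\ge\delta_*^n$, and use Lemma 3.2 and (18). If $\Lambda/\tau<\mu_0$, the last summand in $K_2^2$ is bounded and may be discarded. In both cases we obtain $c_1>0$ with

$$\mathbb E\,E_i(w^n[B])^2\ge2c_1^2(K_i^n)^2\qquad\text{for all large }n\in\mathcal N.$$

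The term $J(\delta_0)$ affects only how large $n$ must be.

Together with (19), this shows that $c_1\le C_1$ and that the event $E_i(w^n[B])\ge c_1K_i^n$ has probability at least $c_1^2/C_1^2$. By the reverse Fatou lemma, infinitely many of these events occur with positive probability. Fix signs for which they do.

Put $\varepsilon=c_1/(4C_1)$ and $\mathfrak a=1+\varepsilon B$. Theorem 2.2 with the zero modulus gives $E_i(\bar y^n)\le C$. So (19) gives, for infinitely many $n\in\mathcal N$,

$$E_i(y^n(\varepsilon))\ge\tfrac12\varepsilon c_1K_i^n-C.\tag{20}$$

*Finally, we restore the nonlinearity.* Let $y^n$ solve (5) with the coefficient $\mathfrak a$. Since $|\mathfrak a-1|\le\omega(\delta_0)$, Lemma 2.1 gives $\max_j\|y_j^n-\bar y_j^n\|_0\le C\omega(\delta_0)$. Thus $y^n-y^n(\varepsilon)$ solves the linear scheme with zero initial value and a forcing of $|\cdot|_0$ norm at most $C\omega(\delta_0)$. By Theorem 2.1,

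$$E_i(y^n-y^n(\varepsilon))\le C\omega(\delta_0)K_i^n.$$

Choose $\delta_0$ with $C\omega(\delta_0)\le\varepsilon c_1/4$. The conclusion follows from (20). ∎

## 4. The Necessary and Sufficient Conditions for Discrete Stability

Fix a sequence of discretizations as in Section 3. We call a quantity *$\omega$-stable* if it is bounded in $n$ for every symmetric form satisfying (2), all $f$ and $y^0$ as in Section 1, and every sequence of discrete controls bounded in $L^2(Q)$.

**Theorem 4.1 (Necessary and sufficient conditions):**

(i) $\tau\sum_j\|y_j\|_1^2$ is $\omega$-stable if and only if $\omega(\tau)\Lambda=O(1)$.

(ii) $\sum_j\|y_{j+1}-y_j\|_0^2$ is $\omega$-stable if and only if $\omega(\tau)^2\Lambda=O(1)$.

(iii) $\tau\sum_j\|\partial y_j\|_0^2$ is $\omega$-stable if and only if $J(0)<\infty$ and $\omega(\tau)^2\Lambda=O(\tau)$.

**Proof:** The three quantities are $E_1^2$, $\tau E_2^2$ and $E_2^2$. Since $\tau J(\delta_*)\le\omega(T)^2$ and $J(\delta_*^n)\to J(0)$, the three conditions say exactly that $K_1^2$, $\tau K_2^2$ and $K_2^2$ are bounded. Sufficiency follows from Theorem 2.2.

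If a condition fails, pass to a subsequence on which the corresponding number tends to infinity. Apply Theorem 3.1 to it with $f=u$, $u^n\equiv1$ and $y^0=0$. ∎

**Corollary 4.1:** Let $\theta=1/2$.

(a) For $\omega(r)=\min\{r,T\}^\nu$ with $0<\nu<1$, the conditions are as follows.

| Quantity | It is $\omega$-stable exactly when |
|---|---|
| $\tau\sum\Vert y_j\Vert_1^2$ | $\tau^{1+\nu}=O(h^2)$ |
| $\sum\Vert y_{j+1}-y_j\Vert_0^2$ | $\nu\ge1/2$ or $\tau^{1+2\nu}=O(h^2)$ |
| $\tau\sum\Vert\partial y_j\Vert_0^2$ | $\nu>1/2$ and $\tau^\nu=O(h)$ |

(b) If $\omega(r)=O(r)$, all three quantities are $\omega$-stable with no relation between $h$ and $\tau$. For every other modulus, the first and third are not $\omega$-stable when $h=O(\tau)$. Both statements also hold for $\theta=1/2+O(\tau)$.

(c) Each of the first two quantities is $\omega$-stable for every modulus if and only if $\tau=O(h^2)$.

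**Proof:** For (a), insert $\Lambda=\min\{T/\tau,\tau/h^2\}$ in Theorem 4.1.

For (b), we always have $\Lambda\le T/\tau$, and a Lipschitz modulus has $J(0)<\infty$. If $h=O(\tau)$ and $2\theta-1=O(\tau)$, then $\Lambda\ge c/\tau$, while $\omega(\tau)/\tau\to\infty$ for a non-Lipschitz modulus.

For (c), $\tau=O(h^2)$ makes $\Lambda$ bounded. Otherwise choose indices $n_m$ with $\Lambda_{n_m}\ge8^m$, and take
$$\omega(r)=\sum_{m\ge1}2^{-m}\min\{1,r/\tau_{n_m}\}.$$
Then $\omega(\tau_{n_m})\ge2^{-m}$, so conditions (i) and (ii) both fail. ∎

Thus the restriction $\tau=O(h^2)$ of [1] can be removed for the time-independent operators treated there, and also for Lipschitz ones. It cannot be weakened at all on the class of continuous coefficients. On that class even the increment estimate, which is unconditional in [1], requires it.

**Theorem 4.2 (Growth of the optimal states):** Suppose that $K_i^n$ is unbounded. Let $\mathfrak a$ be given by Theorem 3.1 for $f=u$, $u^n\equiv1$ and $y^0=0$. Take $U=[0,2]$ and

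$$g_0=(u-1)^2+\varepsilon_0y^2,\qquad g_1=u-1,\qquad g_2=y^2-M.$$

For fixed sufficiently large $M$ and sufficiently small $\varepsilon_0>0$, each discrete problem has a unique optimal control. Its state $\hat y^n$ satisfies $E_i(\hat y^n)\ge cK_i^n\to\infty$ along a subsequence, for some $c>0$.

**Proof:** By Lemma 2.1, the state $y^n$ of the control $1$ satisfies $|y^n_\theta|_0^2\le C_2$. If $M|Q|\ge C_2$, this control is admissible. The admissible set is compact and convex, and $G_0^n$ is continuous and strictly convex. So there is a unique optimal control $\hat u^n$.

Comparison with the control $1$ gives $\|\hat u^n-1\|_Q^2\le\varepsilon_0C_2$. Theorems 2.2 and 3.1 now give, along a subsequence,

$$E_i(\hat y^n)\ge\big(c-C\sqrt{\varepsilon_0C_2}\big)K_i^n.$$

Take $\varepsilon_0$ small enough that the factor is positive. ∎

For example, let $\theta=1/2$, $h=O(\tau)$ and $1/2<\nu<1$. The coefficient is then $\nu$-Hölder on $\bar Q$, and the problem has the convex structure required in [1, Theorem 4.2]. Every continuous state lies in $L^2(V)\cap H^1(L^2)$ by [7], and the discrete costs are bounded by Lemma 2.1. Nevertheless, for either choice of $i$, the norm $E_i$ of the discrete optimal states grows like $\tau^{\nu-1}$ along a subsequence. By Theorem 2.2, it cannot grow faster.
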